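# On Computing Probabilistic Explanations for Typical Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A δ-sufficient reason for a prediction is a set of facts about the instance under which the model repeats that prediction with probability at least δ. Good δ-sufficient reasons are hard to compute even for decision trees. The known hard instances, however, lie in leaves that a random input almost never reaches. We determine the cost of explaining all the others. For every tree with $s$ leaves, every product distribution, and all but a $1/s$ fraction of the instances, we compute an inclusion-wise minimal explanation, or one of maximum coverage, in time $s^{\tilde O(\log s)}$, up to an arbitrarily small constant error. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to powers of $\log\log s$. Minimizing size alone remains NP-hard.

The upper bound comes from an approximation scheme for arbitrary black-box models. It finds a nearly most precise rule with at most $k$ conditions and coverage $\gamma$ in time $\mathrm{poly}(N)\cdot(1/\gamma)^{\tilde O(\log(1/\gamma))}$, where $N$ is the input size. This holds however large $k$ is and however skewed the features are. We also obtain a quasi-polynomial scheme for correlated features, including every Bayesian network of bounded treewidth over bounded domains.

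## 1 Introduction

**Context.** A standard way to explain a prediction is to give a rule that the instance satisfies and that makes the prediction likely. Such rules are known as *anchors* (Ribeiro et al., 2018) or *δ-sufficient reasons* (Wäldchen et al., 2021; Izza et al., 2021). They are judged by three quantities. The *precision* is the probability of the prediction given the rule. The *size* is the number of conditions. The *coverage* is the probability that the rule applies at all. Formal explainability has concentrated on size and inclusion-wise minimality. Anchors were defined by maximizing coverage, a problem that Ribeiro et al. attack with beam search.

**Problem.** Arenas et al. (2022) proved that minimum and minimal δ-sufficient reasons are NP-hard to compute for decision trees. They asked for settings in which guarantees can be recovered, in particular under general distributions. Kozachinskiy (2023) showed that slack in the precision does not help with size. But the hard instances in both papers follow very long paths, so their leaves have exponentially small probability. The instances that a deployed tree must explain come from the data distribution. How hard are those?

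For uniform features, a random instance follows a path of logarithmic length, and exhaustive search is quasi-polynomial. This argument fails as soon as features are sparse, or numerical features are tested near the ends of their range. A likely instance can then require a linear number of conditions, each of which excludes almost nothing (Example 1).

Known positive results do not cover this situation. Subercaseaux et al. (2025) treat linear models, with the kind of slack that we use here. Blanc et al. (2021) explain most instances of a black box under the uniform distribution, with size bounded in terms of the average certificate complexity and not the optimum of the instance. Fourier methods find biased subcubes of small codimension in the uniform cube (Gopalan et al., 2020), and global explanations with few features (Koriche and Bounia, 2026). The proper agnostic learner of Feldman and Kothari (2014) needs marginals bounded away from 0 and 1. The box search of Havasi et al. (2024) certifies precision, but is optimal only under a nestedness assumption. To our knowledge, no subexponential algorithm with a guarantee of near-optimal coverage was known for general product distributions, even when the optimal coverage is constant.

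**Our results.**

1. We settle the complexity of typical instances for decision trees under product distributions. Minimal explanations and explanations of maximum coverage can be approximated in time $s^{\tilde O(\log s)}$ (Theorem 1), and this is essentially optimal (Theorem 2). Minimizing size with no regard for coverage is hard to approximate even on random instances (Theorem 3).

2. We show that coverage is the parameter that makes explanation tractable, for every model. With independent features and only query access to the model, the trade-off between precision, size and coverage can be approximated in time polynomial in the input and quasi-polynomial in the inverse coverage (Theorem 4). There is no loss in size, and the dependence on the coverage is essentially optimal.

3. We extend the scheme to latent tree distributions, with no bound on the strength of the correlations (Theorem 5). Typical instances of decision trees can therefore be explained in quasi-polynomial time under hidden Markov models with boundedly many states, and under bounded-treewidth networks.

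Our starting point is exhaustive sampling (Arora et al., 1999), in the form used by Aaronson et al. (2014) for free games: guess a sample of one player's strategy, then compute two best responses. They handle many players by removing one at a time or by subsampling (see also Bernasconi et al., 2026). Those bounds grow with the number of players, which here would be the number of features. We instead recurse on both halves of the features, and give each subproblem an error allowance proportional to the logarithm of its inverse coverage. Theorem 2 adapts the birthday argument of the same paper.

**Organization of the paper.** Sections 2 and 3 give the definitions. Section 4 presents the results on decision trees, and Section 5 the general schemes. Section 6 lists open questions. Complete proofs are in the appendix.

## 2 Background

An *instance* is a tuple $x\in\Omega=\Omega_1\times\dots\times\Omega_n$, where each $\Omega_i$ is a finite ordered set. A *model* is a function $\mathcal M:\Omega\to\{0,1\}$. A *decision tree* compares one feature with a threshold at each inner node, and has a label in $\{0,1\}$ at each leaf. All our lower bounds use Boolean features.

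Instances follow a distribution $\mu$. A *product distribution* is given by its marginals. A *latent tree distribution* with $r$ states and depth $D\ge1$ is given by a rooted tree of depth $D$ whose inner nodes have two children each. Each feature belongs to one leaf, and each leaf holds at most one feature. An instance is generated as follows:

- The root has state 1.
- An inner node $t$ with state $\sigma\in[r]$ draws the states of its children from a given distribution $K_t(\sigma_0,\sigma_1\mid\sigma)$.
- A leaf $t$ with state $\sigma$ draws its feature from a given distribution $\mu_t(\cdot\mid\sigma)$.

For every node $t$, we write $\mu_t(\cdot\mid\sigma)$ for the law of the features below $t$ given its state.

A mixture of $r$ product distributions has this form with $D=O(\log n)$. So does a Bayesian network of bounded treewidth over bounded domains, possibly with hidden variables, with $r=O(1)$ and logarithmic $D$. To see this, take a binary tree decomposition of bounded width and logarithmic depth (Bodlaender, 1988), and let the state of a bag be the assignment to its variables.

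Algorithms are randomized and succeed with probability at least $2/3$. We write $N$ for the size of the explicit input. A query to a black-box model, an arithmetic operation, and a draw from an explicitly listed distribution each cost one step. The *randomized Exponential Time Hypothesis* (rETH) implies that no randomized algorithm decides 3-SAT with $\ell$ clauses in time $2^{o(\ell)}$ (Impagliazzo et al., 2001).

## 3 Probabilistic Explanations and Typical Instances

Fix $\mathcal M$, $x$ and $\mu$. For each feature $i$, the input lists the admissible *conditions*. These are sets $A\subseteq\Omega_i$ of positive probability that contain $x[i]$.

**Definition 1.** A *rule* $B$ is a set of conditions on distinct features. We write $|B|$ for their number, and $z\in B$ if $z$ satisfies all of them. We put
$$\mathrm{cov}(B)=\Pr_{z\sim\mu}[z\in B],\qquad \mathrm{prec}(B)=\Pr_{z\sim\mu}[\mathcal M(z)=\mathcal M(x)\mid z\in B].$$
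A rule of positive coverage is a *δ-sufficient reason* (δ-SR) if $\mathrm{prec}(B)\ge\delta$.

For Boolean features, the only condition on feature $i$ is $\{x[i]\}$, and rules are the partial instances of Arenas et al. (2022). For numerical features one may list intervals. We study two problems, with an error parameter $\varepsilon\in(0,1/2]$.

> **PROBLEM:** Widest-SR
> **INPUT:** $\mathcal M$, $x$, $\mu$, the conditions, $\delta$ and $\varepsilon$
> **OUTPUT:** A $(\delta-\varepsilon)$-SR whose coverage is at least $1-\varepsilon$ times that of every δ-SR

> **PROBLEM:** Minimal-SR
> **INPUT:** $\mathcal M$, $x$, $\mu$, the conditions, $\delta$ and $\varepsilon$
> **OUTPUT:** A $(\delta-\varepsilon)$-SR such that no proper subset of its conditions is a δ-SR

In a decision tree, the tests on the path of $x$ define the *path rule* $B_x$, whose conditions we assume admissible. Its precision is 1.

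**Definition 2.** An instance $x$ is *typical* for a tree with $s$ leaves if $\mathrm{cov}(B_x)\ge s^{-2}$.

**Observation 1.** *Under any distribution, a random instance is typical with probability at least $1-1/s$.* Indeed, the other instances lie in at most $s$ leaves, each of probability less than $s^{-2}$.

**Example 1.** Let $T$ compute the disjunction of $n$ independent features, each equal to 1 with probability $1/n$. The instance $(0,\dots,0)$ has probability about $1/e$. A rule for it with $k$ conditions has precision $(1-1/n)^{n-k}$. Hence every $0.9$-SR has more than $0.89n$ conditions, and no search over short rules can succeed.

## 4 The Complexity of Typical Instances on Decision Trees

**Theorem 1.** *For typical instances of a decision tree with $s$ leaves under any product distribution, Widest-SR and Minimal-SR can be solved in time*
$$\mathrm{poly}(N)\cdot s^{O\left(\varepsilon^{-2}\log s\,\cdot\,\log^3(\varepsilon^{-1}\log s)\right)}.$$
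*The rule returned for Minimal-SR is no longer than any δ-SR made of conditions of $B_x$. Under latent tree distributions the same holds in time $\mathrm{poly}(N)\exp(O(rD^3\varepsilon^{-2}\log^2s+rD\log N))$.*

*Proof sketch.* The path rule has coverage at least $s^{-2}$. So do all its subsets, and so does the widest δ-SR. We apply the schemes of Section 5 and search over the coverage or the size. ∎

The exponent cannot be improved much, even if far larger errors are allowed.

**Theorem 2.** *Assume rETH. There are constants $a,c>0$ such that no algorithm running in time $s^{\log s/(\log\log s)^a}$ does either of the following for all trees with $s$ leaves over i.i.d. Boolean features.*

*(a) With probability $2/3$ over $x\sim\mu$ and its own coins, it outputs a $0.51$-SR whose coverage is at least $s^{-c}$ times that of every $0.99$-SR.*

*(b) For every typical $x$, with probability $2/3$, it outputs a $0.51$-SR no proper subset of which is a $0.99$-SR.*

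*Proof sketch.* The features are the vertices of a sparse graph of order $n$, and each equals 1 with probability about $n^{-1/2}$. The tree reads the ones of its input, and checks that they are numerous and pairwise nonadjacent. By the birthday paradox, a rule of large coverage makes this likely only if its free features nearly form a large independent set. The tree has just $2^{\tilde O(\sqrt n)}$ leaves. ∎

A shortest explanation may use conditions off the path and have negligible coverage. For this reason, typicality does not help with size alone.

**Theorem 3.** *Fix $\alpha>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm does the following for all decision trees over $n$ independent Boolean features. With probability $2/3$ over $x\sim\mu$ and its own coins, it outputs a $0.51$-SR at most $n^{1-\alpha}$ times as long as the shortest $0.99$-SR.*

*Proof sketch.* As in Arenas et al. (2022) and Kozachinskiy (2023), the tree checks a random constraint. We encode the assignment by majorities, which a rule for a random $x$ can steer either way. We select the constraint with sparse features, which no short rule can bias. ∎

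## 5 Approximation Schemes for Arbitrary Models

We now assume only query access to the model. Throughout, $W=1+\ln(1/\gamma)$.

> **PROBLEM:** Best-Rule
> **INPUT:** $\mathcal M$, $x$, $\mu$, the conditions, $k\le n$, $\gamma\in(0,1]$ and $\varepsilon$
> **OUTPUT:** A rule $B$ with $|B|\le k$ and $\mathrm{cov}(B)\ge(1-\varepsilon)\gamma$, such that $\mathrm{prec}(B)\ge\mathrm{prec}(B^*)-\varepsilon$ for every rule $B^*$ with $|B^*|\le k$ and $\mathrm{cov}(B^*)\ge\gamma$

In both theorems below, the bounds on size and coverage hold in every run.

### 5.1 Independent features

**Theorem 4.** *Under any product distribution, Best-Rule can be solved in time*
$$\mathrm{poly}(N)\cdot\exp\!\big(O\big((W/\varepsilon)^2\log^3(W/\varepsilon)\big)\big),$$
*where the degree of the polynomial is an absolute constant. Under rETH there is a constant $a$ such that time $\mathrm{poly}(N)\exp(W^2/\log^a W)$ is impossible, even for $\varepsilon=0.1$ and explicitly given decision trees.*

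*Proof sketch.* Call $\ln(1/\mathrm{cov})$ the weight of a rule. Split the features into two halves, on which the optimal rule has weights $w_0$ and $w_1$, and put $w=w_0+w_1$.

Draw $L$ random values for the second half. With probability $e^{-Lw_1}$, all of them satisfy the optimal rule. They then stand in for its second half, with error $O(\sqrt{w_0/L})$, against all first halves of weight $w_0$ at once. We optimize the first half recursively against the sample, and then the second half recursively against the result.

With $L\approx1/(\lambda^2w)$, the error is $O(\lambda w)$ and the guess costs a factor $e^{O(1/\lambda^2)}$, whatever $w$ is. Weights add up, so a whole level of the recursion loses only $O(\lambda W)$. Guessing costs multiply only along one branch. After $O(\log(W/\varepsilon))$ random splits, each part essentially consists of one arbitrary condition and a very light remainder. The remainder acts almost linearly on the precision, and we find it by solving a knapsack problem. ∎

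### 5.2 Correlated features

**Theorem 5.** *Under any latent tree distribution with $r$ states and depth $D$, Best-Rule can be solved in time*
$$\mathrm{poly}(N)\cdot\exp\!\big(O\big(rD^3W^2/\varepsilon^2+rD\log N\big)\big).$$

*Proof sketch.* Conditions below a node affect the rest of the distribution only through their probabilities given each state of that node. We guess these $r$ numbers up to rounding, and run the same recursion with a separate sample for each state. ∎

This gives a guarantee for the optimization problem by which anchors were defined.

**Corollary 1.** *Let $\mathcal M$ be any model, and suppose we are given $\gamma$ such that $x$ has a δ-SR of coverage at least $\gamma$. Then Widest-SR can be solved within the time bounds of Theorems 4 and 5, for the respective distributions.*

## 6 Conclusions and Future Work

With a small error allowed, the typical predictions of a decision tree have minimal and widest explanations computable in quasi-polynomial time and, under rETH, not in polynomial time. The algorithm uses the tree only to know that a precise rule of large coverage exists. Any model with such a rule can be explained at the same cost.

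Our bounds are asymptotic, and we make no claim about practical running times. Three questions remain.

1. Is the exponent $\tilde O(\log s)$ also attainable for bounded-treewidth distributions? Theorem 1 gives time $2^{O(\log^5N)}$ there for fixed $\varepsilon$.
2. Does Theorem 2(b) hold for a random instance, and not only for the worst typical one?
3. Is the factor $\varepsilon^{-2}$ in the exponent of Theorem 4 necessary?

# Appendix

**Organization.** Appendix A derives Theorem 1 and Corollary 1 from Theorems 4 and 5. Appendices B and C prove the lower bounds. Appendix D analyzes the recursion in a form general enough for both schemes. Appendices E and F apply it.

## A Proof of Theorem 1 and Corollary 1

To *try* a pair $(k,\gamma')$, run Best-Rule several times with error $\varepsilon/4$. Estimate the precision of each output to within $\varepsilon/4$ by rejection sampling, and accept an output whose estimate is at least $\delta-\varepsilon/2$.

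With a number of repetitions logarithmic in the number of pairs tried, the following holds for all pairs with probability at least $2/3$. Every accepted rule is a $(\delta-\varepsilon)$-SR. Moreover, some rule is accepted whenever there is a δ-SR of size at most $k$ and coverage at least $\gamma'$.

For Corollary 1, try $(n,(1-\varepsilon/2)^j)$ for $j=0,1,\dots$, up to the first value that is at most $\gamma$. Return the first accepted rule. Let $\gamma^*\ge\gamma$ be the largest coverage of a δ-SR. The search stops no later than the first value that is at most $\gamma^*$. So the output has coverage at least $(1-\varepsilon/4)(1-\varepsilon/2)\gamma^*\ge(1-\varepsilon)\gamma^*$.

For a typical instance, $B_x$ shows that we may take $\gamma=s^{-2}$, so that $W=O(\log s)$. This proves Theorem 1 for Widest-SR.

For Minimal-SR, admit only the conditions of $B_x$. Every rule then has coverage at least $s^{-2}$. Try $(k,s^{-2})$ for $k=0,\dots,|B_x|$ and return the first accepted rule. It is no longer than any δ-SR made of these conditions. In particular, none of its proper subsets is a δ-SR. ∎

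## B Proof of Theorem 2

We use the quasi-linear PCP theorem of Dinur (2007), after the standard degree reduction.

> There are constants $q,d\ge2$ and $\kappa_0>0$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula $\varphi$ with $\ell$ clauses to a system of constraints on $v\le\ell\,\mathrm{polylog}\,\ell$ variables over an alphabet of size $q$. Each constraint involves two distinct variables, and each variable occurs in at most $d$ constraints. If $\varphi$ is satisfiable, so is the system. Otherwise every assignment violates at least $\kappa_0v$ constraints.

By taking disjoint copies we may assume $v\ge\ell$. Let $H$ be the graph on the $n=qv$ pairs (variable, value). Two pairs are adjacent if they give different values to one variable, or together violate a constraint. The degree of $H$ is at most $\Delta=q(d+1)$.

If $\varphi$ is satisfiable, $H$ has an independent set $I$ of size $v$. Otherwise every independent set has size at most $(1-\kappa)v$, where $\kappa=\kappa_0/d\le1$. Indeed, an independent set is a partial assignment, and each constraint violated by an extension of it contains a variable that it leaves unassigned.

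Put $h=\lceil\sqrt v\ln v\rceil$ and $p=h/v$, so that $ph=p^2v\ge\ln^2v$. The features are the vertices of $H$, each equal to 1 independently with probability $p$. Let $|z|$ be the number of ones of $z$. Say that $z$ *passes* if its ones form an independent set of size at least $(1-\kappa/4)h$. Define
$$T(z)=1\iff |z|\le2qh\ \text{ and }\ (z\text{ passes or }|z|\text{ is even}).$$
The tree reads the features in order, and stops early only on seeing $2qh+1$ ones. Hence $\binom n{2qh}\le s\le(n+1)^{2qh+1}$, and $\ln s=\Theta(h\ln v)$. We can build the tree, and compute the exact precision and coverage of any rule, in time $\mathrm{poly}(s)$. All $o(1)$ terms below are uniform as $v\to\infty$.

**Claim 1.** *Let $\varphi$ be satisfiable, and let $F$ be a set of at most $2qh$ features. The rule that fixes every feature outside $I\cup F$ to 0 has coverage at least $e^{-2qh}$. Under it, $T=1$ with probability $1-o(1)$.*

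*Proof.* The coverage is at least $(1-p)^{qv}\ge e^{-2qh}$. Under the rule, $|z|$ is binomial with mean $(1+o(1))h$. So it lies in $[(1-\kappa/4)h,\,2qh]$ with probability $1-o(1)$. Every edge inside $I\cup F$ meets $F$. The probability that both ends of some edge equal 1 is therefore at most $2qh\Delta p^2=o(1)$. ∎

**Claim 2.** *Let $\varphi$ be unsatisfiable. Suppose a rule fixes at most $\kappa h/8$ features to 1, and leaves a set $U$ of at least $h/2$ features free. Under it, $T=1$ with probability at most $1/2+o(1)$.*

*Proof.* The probability that $|z|$ is even is at most $\frac12+\frac12(1-2p)^{|U|}\le\frac12+e^{-ph}$. It remains to show that $z$ passes with probability $o(1)$.

Suppose $|U|\le(1-\kappa/2)v$. The number of ones in $U$ has mean at most $(1-\kappa/2)h$ and variance at most $h$. Passing requires at least $(1-3\kappa/8)h$ of them, so Chebyshev's inequality gives the bound.

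Otherwise, take a maximal matching of $H[U]$. Its uncovered vertices are independent, so it has at least $\kappa v/4$ edges. Then $z$ passes with probability at most $(1-p^2)^{\kappa v/4}=o(1)$. ∎

*Part (a).* Draw $x\sim\mu$. Call it *good* if $|x|$ is even and $h\le|x|\le2qh$. This has probability $1/2-o(1)$, and implies $T(x)=1$. Run the algorithm on $x$. Declare $\varphi$ satisfiable if $x$ is good and the output is a $0.51$-SR of coverage greater than $p^{\kappa h/8}$.

A rule of that coverage fixes fewer than $\kappa h/8$ features to 1. So it leaves at least $h/2$ of the ones of a good $x$ free. By Claim 2, we never accept an unsatisfiable formula.

Now let $\varphi$ be satisfiable and $x$ good. Claim 1, with $F$ the set of ones of $x$, gives a $0.99$-SR of coverage at least $e^{-2qh}$. For large $v$ we have $\ln(1/p)\ge\frac13\ln v$. Hence $s^{-c}e^{-2qh}>p^{\kappa h/8}$ if $c$ is a small enough constant. So we accept with probability at least $1/2-1/3-o(1)$.

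*Part (b).* Take $x=(0,\dots,0)$. Then $T(x)=1$, and $x$ is typical because $e^{-2qh}\ge s^{-2}$. Declare $\varphi$ satisfiable if the output is a $0.51$-SR with at least $h/2$ free features. By Claim 2, this never happens for an unsatisfiable formula.

Let $\varphi$ be satisfiable, and consider a rule whose set $F$ of free features has fewer than $h/2$ elements. Freeing $I$ as well gives a proper subset of its conditions, which is a $0.99$-SR by Claim 1. So that rule is not a correct output, and every correct output makes us accept.

*Running time.* We have $\ln^2s=O(v\ln^4v)\le\ell\,\mathrm{polylog}\,\ell$ and $\log\log s=\Theta(\log\ell)$. For large $a$, a constant number of repetitions of either test decides 3-SAT in time $2^{o(\ell)}$. This contradicts rETH. ∎

The test of part (a) also proves the lower bound in Theorem 4. Run Best-Rule with $k=n$, $\varepsilon=0.1$ and $\gamma=e^{-2qh}$. Here $\mathrm{poly}(N)=2^{o(\ell)}$, $W^2\le\ell\,\mathrm{polylog}\,\ell$ and $\log W=\Theta(\log\ell)$.

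## C Proof of Theorem 3

By the PCP theorem (Arora et al., 1998), SAT has a polynomial-time verifier of the following kind. It picks one of $R$ random strings and reads $q=O(1)$ bits of a proof of length $m$, where $R$ and $m$ are polynomial. For a satisfiable formula, some proof is always accepted. For an unsatisfiable one, every proof is accepted with probability at most $10^{-3}$.

Fix an odd constant $t$ with $qe^{-t/8}\le10^{-5}$. We use two kinds of features.

- Each proof bit has $t$ uniform features, and its value is their majority.
- There are $S$ *sparse* features, indexed by $1,\dots,S$, each equal to 1 with probability $10/S$.

Thus $n=S+tm$. We choose $S$ to be a polynomially bounded multiple of $2R$ with $S\ge10^6$ and $n^{1-\alpha}tm\le10^{-4}S$.

Let $J\in\{0,\dots,2R-1\}$ be the sum modulo $2R$ of the indices of the sparse features that equal 1. The tree first reads the sparse features. It outputs 0 if more than 40 of them equal 1, which has probability less than $10^{-5}$. Otherwise it outputs 1 exactly when $J\ge R$ or the verifier accepts with random string $J\bmod R$. The tree has $S^{O(1)}$ leaves.

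Under any rule of size at most $10^{-4}S$, the law of $J$ is within $2\cdot10^{-3}$ of uniform in total variation. To see this, first take the empty rule. Given that there are $j\ge1$ ones, their indices in random order are within $j^2/S$ of independent uniform indices, whose sum is uniform modulo $2R$. So the distance is at most $e^{-10}+110/S<10^{-3}$. For a general rule, an unconditioned sample vanishes on the fixed sparse features with probability at least $1-10^{-3}$. On that event, imposing the rule only shifts $J$ by a constant.

In particular $\Pr[T(x)=1]\ge0.49$. Our test draws $x\sim\mu$ and runs the algorithm. It accepts if $T(x)=1$ and the output is a $0.51$-SR of size at most $10^{-4}S$. This can be checked in polynomial time.

Suppose the formula is unsatisfiable. Under any rule, $J$ is independent of the encoded proof. So a rule of size at most $10^{-4}S$ gives $\Pr[T=1]\le\frac12+3\cdot10^{-3}$, and the test never accepts.

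Suppose the formula is satisfiable, and fix a proof that is always accepted. Let $B(x)$ fix those uniform features at which $x$ agrees with the corresponding proof bit. Its size is at most $tm$. Draw $x\sim\mu$, and then $z$ conditioned on $B(x)$. Each uniform feature of $z$ agrees with its proof bit independently with probability $3/4$. By Hoeffding's inequality,
$$\Pr[T(z)=0]\le qe^{-t/8}+10^{-5}<10^{-4}.$$
By Markov's inequality, with probability at least $0.48$ we have both that $T(x)=1$ and that $B(x)$ is a $0.99$-SR. So the test accepts with probability at least $0.48-1/3$, and SAT is in RP. ∎

## D The Recursion

We begin with the change-of-measure argument familiar from PAC-Bayesian bounds (McAllester, 1999). Inequalities between measures are pointwise.

**Lemma 1.** *Let $Y,Z$ be finite sets, $g:Y\times Z\to[0,1]$, $\mu$ a distribution on $Y$, and $a\in(0,1]$. Let $z_1,\dots,z_L$ be i.i.d. in $Z$, and put $\Delta(y)=\frac1L\sum_jg(y,z_j)-\mathbb E\,g(y,z_1)$. Then*
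$$\mathbb E\ \sup_{\nu\le\mu/a}\ \mathbb E_{y\sim\nu}\Delta(y)\le\sqrt{\frac{\ln(1/a)}{2L}},$$
*where $\nu$ ranges over probability distributions.*

*Proof.* For $u>0$ and $\nu\le\mu/a$, Jensen's inequality gives
$$u\,\mathbb E_\nu\Delta\le\ln\mathbb E_\nu e^{u\Delta}\le\ln(1/a)+\ln\mathbb E_\mu e^{u\Delta}.$$
The right side does not depend on $\nu$. By Jensen's inequality and Hoeffding's lemma, its expectation is at most $\ln(1/a)+u^2/(8L)$. Divide by $u$ and take the infimum over $u$. ∎

### D.1 Types, plans and tasks

Fix a latent tree with $r$ states, depth $D$ and $m$ leaves. In this appendix a leaf may hold several features.

A *type system* with parameters $Q$ and $\tau$ gives each node at most $Q$ *types*. Each type $\theta$ carries a vector $a_\theta\in(\{0\}\cup[\tau,1])^r$ and the following data.

- At a leaf $t$, it carries a nonempty family $\mathcal B_\theta$ of rules on the features of $t$. We require $\mu_t(B\mid\sigma)\ge a_\theta(\sigma)$ for all $B\in\mathcal B_\theta$ and all $\sigma$.
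- At an inner node $t$ with children $t_0,t_1$, it carries a nonempty list of *splits*. A split is a pair $(\theta_0,\theta_1)$ of types of the children such that, for all $\sigma$,
$$Z(\sigma):=\sum_{\sigma_0,\sigma_1}K_t(\sigma_0,\sigma_1\mid\sigma)\,a_{\theta_0}(\sigma_0)\,a_{\theta_1}(\sigma_1)\ \ge\ a_\theta(\sigma).$$

A *plan* $P$ of type $\theta$ at a leaf is a rule in $\mathcal B_\theta$. At an inner node, it is a split together with plans $P_0,P_1$ of types $\theta_0,\theta_1$. Let $B_P$ be the rule made of all the conditions at the leaves of $P$.

For each $\sigma$ with $a_\theta(\sigma)>0$, we define a distribution $\nu_P(\cdot\mid\sigma)$ on the features below $t$. At a leaf, it is $\mu_t(\cdot\mid\sigma)$ conditioned on $B_P$. At an inner node, we draw $(\sigma_0,\sigma_1)$ from
$$\rho(\sigma_0,\sigma_1\mid\sigma)=K_t(\sigma_0,\sigma_1\mid\sigma)\,a_{\theta_0}(\sigma_0)\,a_{\theta_1}(\sigma_1)\,/\,Z(\sigma),$$
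and then draw independently from $\nu_{P_0}(\cdot\mid\sigma_0)$ and $\nu_{P_1}(\cdot\mid\sigma_1)$. Note that $\rho$ depends only on the split.

By induction, $\nu_P(\cdot\mid\sigma)$ is supported on $B_P$, and
$$\nu_P(\cdot\mid\sigma)\le\mu_t(\cdot\mid\sigma)/a_\theta(\sigma).\tag{1}$$
In the inductive step the factors $a_{\theta_0}(\sigma_0)a_{\theta_1}(\sigma_1)$ cancel, which leaves the bound $\mu_t(\cdot\mid\sigma)/Z(\sigma)$.

A *task* at $t$ is a triple $(\theta,\pi,g)$. Here $\pi$ is an explicit distribution on the states with $a_\theta(\sigma)>0$. The function $g(\sigma,z)\in[0,1]$ depends on a state and on the features below $t$, and we access it by tossing coins of bias $g(\sigma,z)$. The *value* of a plan of type $\theta$ and the *weight* of the task are
$$\mathrm{val}(P)=\mathbb E_{\sigma\sim\pi}\,\mathbb E_{z\sim\nu_P(\cdot\mid\sigma)}\,g(\sigma,z),\qquad w=\mathbb E_{\sigma\sim\pi}\ln\frac1{a_\theta(\sigma)}.$$

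Given $W\ge1$ and $\varepsilon$, put
$$\lambda=\frac{\varepsilon}{DW},\qquad\xi=\frac{\varepsilon}{2m},\qquad\eta=\frac1{20m}.$$

A *leaf solver with defect* $\beta$ takes a task at a leaf and runs in time $\mathrm{poly}(N,m,W/\varepsilon)$. It always returns a rule $B\in\mathcal B_\theta$. With probability at least $1-\eta$, we have $\mathrm{val}(B)\ge\mathrm{val}(B^*)-\beta(B^*)-\xi$ for all $B^*\in\mathcal B_\theta$. For a plan $P$, let $\beta(P)$ be the sum of $\beta$ over its leaves.

**Proposition 1.** *Given a leaf solver and a task $(\theta,\pi,g)$ at the root of weight at most $W$, one can compute a plan $P$ of type $\theta$ in time*
$$\mathrm{poly}(N)\exp\!\big(O\big(rD^3W^2/\varepsilon^2+rD\ln(1/\tau)+D\ln Q\big)\big).$$
*For each fixed plan $P^*$ of type $\theta$, with probability at least $0.9$,*
$$\mathrm{val}(P)\ge\mathrm{val}(P^*)-\beta(P^*)-2\varepsilon.$$

### D.2 The algorithm

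Consider a task at an inner node $t$, and a split $(\theta_0,\theta_1)$. Draw $\sigma\sim\pi$ and $(\sigma_0,\sigma_1)\sim\rho(\cdot\mid\sigma)$. Let $\pi_j$ be the law of $\sigma_j$, and put $w_j=\mathbb E\ln(1/a_{\theta_j}(\sigma_j))$. Given $\sigma$, the mean of $1/(a_{\theta_0}(\sigma_0)a_{\theta_1}(\sigma_1))$ is at most $1/Z(\sigma)\le1/a_\theta(\sigma)$. Jensen's inequality therefore gives
$$w_0+w_1\le w.\tag{2}$$

For families of distributions $\nu_j(\cdot\mid\sigma_j)$ on the features below $t_j$, define
$$V(\nu_0,\nu_1)=\mathbb E\,g(\sigma,(z_0,z_1)),$$
where $z_0\sim\nu_0(\cdot\mid\sigma_0)$ and $z_1\sim\nu_1(\cdot\mid\sigma_1)$ are independent given the three states. A plan that uses this split has value $V(\nu_{P_0},\nu_{P_1})$.

For fixed $\nu_1$, maximizing $V(\nu_{P_0},\nu_1)$ over $P_0$ is a task $(\theta_0,\pi_0,g_0)$ at $t_0$, of weight $w_0$. Its function is
$$g_0(\sigma_0,y)=\mathbb E\big[g(\sigma,(y,z_1))\mid\sigma_0\big].$$
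To toss a coin for $g_0$, we sample $\sigma$, $\sigma_1$ and $z_1$ given $\sigma_0$, and toss one coin for $g$. The same holds with the two children exchanged.

Put $R=\lceil2\tau^{-r}e^{2r/\lambda^2}\ln(2/\eta)\rceil$.

> **Algorithm 1: Solve a task of weight $w$ at node $t$**
>
> If $t$ is a leaf, call the leaf solver. Otherwise put $\bar w=w+\xi/(2\lambda)$ and $L=2r/(\lambda^2\bar w)$. For each split $(\theta_0,\theta_1)$, perform $R$ independent rounds of the following steps.
>
> 1. For each state $\sigma_1$ with $\pi_1(\sigma_1)>0$, draw $\lceil L\pi_1(\sigma_1)\rceil$ samples from $\mu_{t_1}(\cdot\mid\sigma_1)$. Let $\hat\nu(\cdot\mid\sigma_1)$ be their empirical distribution.
> 2. Recursively find a plan $P_0$ of type $\theta_0$ for the objective $V(\nu_{P_0},\hat\nu)$.
> 3. With $P_0$ fixed, recursively find a plan $P_1$ of type $\theta_1$ for the objective $V(\nu_{P_0},\nu_{P_1})$.
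>
> Estimate the values of the resulting plans by sampling, so that all estimates are within $\xi/4$ with probability at least $1-\eta/2$. Return the plan with the best estimate.

### D.3 Proof of Proposition 1

The algorithm always returns a plan of the requested type. Let $t$ have height $d$, and let its subtree have $n_t$ nodes. We prove the following by induction on $d$. For every task at $t$ and every plan $P^*$ of its type, with probability at least $1-\eta n_t$ the output satisfies
$$\mathrm{val}(P)\ge\mathrm{val}(P^*)-\beta(P^*)-\lambda dw-\xi n_t.\tag{3}$$
At the root this is the desired bound, since $n_t<2m$ and $\lambda DW=\varepsilon$. At a leaf it is the guarantee of the leaf solver.

Let $t$ be an inner node, and consider the rounds for the split used by $P^*$. Write $\nu_j^*=\nu_{P_j^*}$. For the sample of one round, define
$$\Gamma(P_0)=V(\nu_{P_0},\hat\nu)-V(\nu_{P_0},\nu_1^*),\qquad X=\max_{P_0}\Gamma(P_0)-\Gamma(P_0^*)\ \ge\ 0,$$
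where $P_0$ ranges over the plans of type $\theta_0$. Call the round *good* if $X\le\lambda\bar w$.

*A good round exists.* By (1), $\mu_{t_1}(\cdot\mid\sigma_1)$ is a mixture in which $\nu_1^*(\cdot\mid\sigma_1)$ has coefficient $a_{\theta_1}(\sigma_1)$. For the analysis, generate each sample by first choosing its component. Let $E$ be the event that all samples of the round come from $\nu_1^*$. Since $w_1\le\bar w$ by (2),
$$\Pr[E]=\prod_{\sigma_1:\,\pi_1(\sigma_1)>0}a_{\theta_1}(\sigma_1)^{\lceil L\pi_1(\sigma_1)\rceil}\ \ge\ \tau^re^{-Lw_1}\ \ge\ \tau^re^{-2r/\lambda^2}.$$

Given $E$, the samples are independent draws from $\nu_1^*$. So $\Gamma(P_0^*)$ has conditional mean zero. To bound the maximum, apply Lemma 1 separately to each triple $(\sigma,\sigma_0,\sigma_1)$ of positive probability, with the distribution $\mu_{t_0}(\cdot\mid\sigma_0)$ and $a=a_{\theta_0}(\sigma_0)$. By (1), the supremum in the lemma covers every plan of type $\theta_0$. Averaging over the triples and using Cauchy–Schwarz,
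$$\mathbb E[X\mid E]\ \le\ \mathbb E_{\sigma,\sigma_0,\sigma_1}\sqrt{\frac{\ln(1/a_{\theta_0}(\sigma_0))}{2L\,\pi_1(\sigma_1)}}\ \le\ \sqrt{\frac{w_0\,r}{2L}}\ \le\ \frac{\lambda\bar w}2.$$
By Markov's inequality, a round is good with probability at least $\Pr[E]/2$. So one of the $R$ rounds is good with probability at least $1-\eta/2$.

*A good round suffices.* Consider the first good round. Its recursive calls use fresh randomness, so the induction hypothesis applies to each of them conditionally on its input. Put $e_j=\beta(P_j^*)+\lambda(d-1)w_j+\xi n_{t_j}$. Except with probability $\eta(n_t-1)$, the two calls return plans with
$$V(\nu_{P_0},\hat\nu)\ge V(\nu_0^*,\hat\nu)-e_0,\qquad V(\nu_{P_0},\nu_{P_1})\ge V(\nu_{P_0},\nu_1^*)-e_1.$$
The first inequality gives
$$V(\nu_{P_0},\nu_1^*)\ \ge\ V(\nu_0^*,\nu_1^*)+\Gamma(P_0^*)-\Gamma(P_0)-e_0\ \ge\ \mathrm{val}(P^*)-X-e_0.$$
Hence this round produces a plan of value at least $\mathrm{val}(P^*)-\lambda w-\xi/2-e_0-e_1$. The final selection loses at most a further $\xi/2$, except with probability $\eta/2$. Together with (2), this proves (3).

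*Running time.* Each call makes at most $2Q^2R$ recursive calls. The remaining work per round is polynomial in $N$, $m$, $r$, $W/\varepsilon$ and $\log(QR)$, because $L\le4r/(\lambda\xi)$ and every coin toss reduces to one toss at the root. Since $m\le2^D$ and $1/\lambda=DW/\varepsilon$, multiplying by $(2Q^2R)^D$ gives the stated bound. ∎

## E Proof of Theorem 4

The lower bound was proved in Appendix B. For the upper bound, we obtain error $6\varepsilon$ and then rescale $\varepsilon$. Fix a most precise rule $B^*$ with $|B^*|\le k$ and $\mathrm{cov}(B^*)\ge\gamma$.

For a condition $A$, let its *weight* $\omega(A)$ be $\ln(1/\mu(A))$, rounded up to a multiple of $\varepsilon/n$. For a rule, let $\omega(B)$ be the sum over its conditions. Then
$$1-\mu(A)\le\omega(A),\qquad\mathrm{cov}(B)\ge e^{-\omega(B)},\qquad\omega(B^*)\le\ln(1/\gamma)+\varepsilon\le W.$$

Let $m=2^D$ be the least power of two that is at least $30W^2/\varepsilon$. Send each feature independently to a uniformly random leaf of the complete binary tree of depth $D$. This presents $\mu$ as a latent tree with one state, in the sense of Appendix D.

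### E.1 The leaf solver

For a rule $B$, let $b(B)$ be its weight after deleting one heaviest condition, with $b(\emptyset)=0$.

**Lemma 2.** *Let $0\le u\le W$ and $c\ge0$. Let $\mathcal B$ consist of the rules on a leaf that have weight at most $u$ and size at most $c$. Then $\mathcal B$ has a leaf solver with defect $\beta(B)=3b(B)^2$.*

*Proof.* Fix a condition $A_0$. In this paragraph, probabilities and expectations are conditional on $A_0$. Put $\bar g=g-\mathbb Eg$. For a condition $A$ on another feature of the leaf, put
$$\phi(A)=-\mathbb E\big[\bar g\cdot\mathbf 1\{A\text{ is violated}\}\big].$$
Let $C$ be a rule on those other features with $\omega(C)\le b$. Let $Y$ be the number of its conditions that are violated. Then $\mathbb E[\bar g\,(1-Y)]=\sum_{A\in C}\phi(A)$. Also $0\le\mathbf 1\{Y=0\}-(1-Y)\le\binom Y2$, and $\mathbb E\binom Y2\le b^2/2$ by independence. Hence
$$\Big|\mathbb E\big[\bar g\,\mathbf 1\{Y=0\}\big]-\sum_{A\in C}\phi(A)\Big|\le b^2/2.$$
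Conditioning on $Y=0$ changes the distribution by $\Pr[Y>0]\le b$ in total variation. So $|\mathbb E[\bar g\mid Y=0]|\le b$, and this conditional mean differs from $\mathbb E[\bar g\,\mathbf 1\{Y=0\}]$ by at most $b\Pr[Y>0]\le b^2$. Therefore
$$\Big|\mathrm{val}(\{A_0\}\cup C)-\mathrm{val}(\{A_0\})-\sum_{A\in C}\phi(A)\Big|\le\tfrac32b^2.\tag{4}$$

The solver builds a list of candidates, starting with the empty rule. If $c\ge1$, it goes through every $A_0$ and every multiple $b\ge0$ of $\varepsilon/n$ with $\omega(A_0)+b\le u$, and does the following.

1. It estimates each $\phi(A)$ to within $\xi/(4n)$.
2. It finds a rule $C$ on the other features, with $\omega(C)\le b$ and $|C|\le c-1$, that maximizes the sum of the estimates. This is a dynamic program over the features. Its state is the size and weight used so far, which take $O(n^2W/\varepsilon)$ values.
3. It adds $\{A_0\}\cup C$ to the list.

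Finally, it estimates the value of every candidate to within $\xi/4$ and returns the best. Polynomially many samples make all estimates accurate with probability at least $1-\eta$.

For a nonempty $B\in\mathcal B$, consider the iteration in which $A_0$ is a heaviest condition of $B$ and $b=b(B)$. Apply (4) to $B$ and to the candidate of that iteration. The candidate has value at least $\mathrm{val}(B)-3b^2-\xi/2$. The final selection loses at most $\xi/2$. ∎

### E.2 Budgets

Let $B_t^*$ be the part of $B^*$ at leaf $t$. No condition outweighs the heaviest one, so
$$b(B_t^*)^2\le\sum\omega(A)\,\omega(A'),$$
where the sum is over ordered pairs of distinct conditions of $B_t^*$. Two features share a leaf with probability $1/m$. Hence $\mathbb E\sum_t\beta(B_t^*)\le3W^2/m\le\varepsilon/10$. With probability at least $0.9$, the partition therefore satisfies
$$\sum_t\beta(B_t^*)\le\varepsilon.\tag{5}$$

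Put $\alpha=\varepsilon/W$. A *budget* gives each leaf $t$ a multiple $u_t\ge0$ of $\varepsilon/m$ and a number $c_t\in\{0\}\cup\{(1+\alpha)^j:j=0,1,\dots\}$, such that
$$\sum_tu_t\le\ln(1/\gamma)+2\varepsilon,\qquad\sum_tc_t\le(1+\alpha)k.$$
Rounding up the weights and sizes of the rules $B_t^*$ gives a budget.

Each leaf has $O(mW/\varepsilon)\cdot O((1+\ln n)/\alpha)$ choices. Since $(1+\ln n)^m\le m!\,e^{1+\ln n}$, the number of budgets is at most $n\exp(O(m\log m))$.

A budget defines a type system with $Q=1$ and $\tau=e^{-W}$. Leaf $t$ has the family of Lemma 2 for $(u_t,c_t)$, and $a=e^{-u_t}$. At an inner node, $a$ is the product of the values at its children. Here $\nu_P$ is exactly $\mu$ conditioned on $B_P$. So the root task with $g(z)=\mathbf 1\{\mathcal M(z)=\mathcal M(x)\}$ has $\mathrm{val}(P)=\mathrm{prec}(B_P)$. Its weight is $\sum_tu_t\le W$.

Apply Proposition 1 to every budget. Estimate the precision of each result, so that all estimates are within $\varepsilon$ with probability at least $0.95$. Let $B$ be the result with the best estimate. By (5), with probability at least $0.75$,
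$$\mathrm{prec}(B)\ge\mathrm{prec}(B^*)-5\varepsilon.$$
In every run, $\omega(B)\le\ln(1/\gamma)+2\varepsilon\le W$ and $|B|\le(1+\alpha)k$. In particular, $\mathrm{cov}(B)\ge(1-2\varepsilon)\gamma$.

If $|B|>k$, delete its $|B|-k$ lightest conditions. They are at most an $\alpha$ fraction of the conditions, so they weigh at most $\alpha W=\varepsilon$. An instance that satisfies the remaining conditions thus satisfies $B$ with probability at least $1-\varepsilon$. So the precision drops by at most $\varepsilon$, and the coverage does not decrease.

Finally, $D=O(\log(W/\varepsilon))$ and $m=O(W^2/\varepsilon)$. The number of budgets times the cost of Proposition 1 is $\mathrm{poly}(N)\exp(O((W/\varepsilon)^2\log^3(W/\varepsilon)))$. ∎

## F Proof of Theorem 5

We again obtain error $6\varepsilon$, and fix $B^*$ as in Appendix E. Let $m$ be the number of leaves of the latent tree, and put $\tau=1/\lceil4m/(\varepsilon\gamma)\rceil$.

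The type of a rule at a node consists of its size below that node and a vector $a$, defined bottom-up. At a leaf, $a(\sigma)$ is $\mu_t(B\mid\sigma)$, rounded down to a multiple of $\tau$. At an inner node, $a(\sigma)$ is the quantity $Z(\sigma)$ computed from the types at the children, rounded down in the same way.

We list the types that occur, bottom-up. The splits of a type are the pairs that produce it. This is a type system with $Q\le(n+1)(1/\tau+1)^r$, in which every rule corresponds to exactly one plan. A leaf holds at most one feature, so estimating the value of each of its rules gives a leaf solver with defect 0.

Let $P$ be a plan at the root, and let $a$ be the entry of its vector for the root state. Each node adds a rounding error of at most $\tau$. Errors add under products, since $yz-y'z'\le(y-y')+(z-z')$ for $0\le y'\le y\le1$ and $0\le z'\le z\le1$. They do not grow under averaging. By induction,
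$$0\le\mathrm{cov}(B_P)-a\le2m\tau\le\varepsilon\gamma/2.\tag{6}$$

Call a root type *eligible* if its size is at most $k$ and $a\ge(1-\varepsilon/2)\gamma$. By (6), the type of $B^*$ is eligible, and every rule of an eligible type has coverage at least $(1-\varepsilon/2)\gamma$.

For an eligible type, consider the task in which $\pi$ is concentrated on the root state and $g=\mathbf 1\{\mathcal M(z)=\mathcal M(x)\}$. Its weight is at most $\ln(2/\gamma)\le W$. By (1) and (6),
$$\nu_P\ \le\ \frac{\mathrm{cov}(B_P)}{a}\,\mu(\cdot\mid B_P)\ \le\ (1+\varepsilon)\,\mu(\cdot\mid B_P).$$
Applying this to $g$ and to $1-g$ gives $|\mathrm{val}(P)-\mathrm{prec}(B_P)|\le\varepsilon$.

Apply Proposition 1 to every eligible type. Estimate the resulting values, so that all estimates are within $\varepsilon$ with probability at least $0.95$. Return the rule of the plan with the best estimate.

With probability at least $0.85$, we lose at most $2\varepsilon$ in Proposition 1, at most $2\varepsilon$ in the selection, and at most $2\varepsilon$ in passing between values and precisions. So the output has precision at least $\mathrm{prec}(B^*)-6\varepsilon$. Since $\ln(1/\tau)=O(\log N+W+\log(1/\varepsilon))$, the running time is as stated. ∎
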